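# Target Identifiability in Distributed MIMO Radar: A Diversity–Capacity Tradeoff and Efficient Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**

A transmit–receive pair of a distributed MIMO radar confines a target only to a curve, and the target may fade on many pairs. This paper studies how many arbitrarily placed, off-grid point targets can nevertheless be recovered from noise-free data. We consider $M$ transmitters and $M$ receivers in generic position in the plane. Every target is assumed to be visible, and alone at its delay, on at least $dM$ of the $M^2$ paths. For fixed non-integer $d$ and large $M$, the largest number of targets that can always be recovered is $\Theta(M^{\lceil d\rceil})$ in the far-field model. In the near-field model it lies between the orders $M^{\lceil d\rceil}$ and $M^{2\lceil d\rceil-1}$. In both models its logarithm is $\Theta(d\log(M/d))$ for $1\le d\le M/4$. The lower bounds are attained by a peeling algorithm with polynomially many exact real operations. In the absence of aliasing, it recovers the locations and speeds of $K$ targets from two pulses of $2K$ samples per path.

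**Index Terms**

Distributed MIMO radar, sparse sensing, identifiability, spatial diversity, ghost targets, data association.

## I. INTRODUCTION

The number of targets that a collocated multiple-input multiple-output (MIMO) radar can identify is proportional to the number of its transmit–receive paths [3]. Widely separated antennas are used for a different reason: a target that fades on some paths remains visible on others [2]. It is natural to ask how many targets this spatial diversity can support.

Sparse sensing treats the distributed radar as a block sparse recovery problem [4]. Li and Petropulu [1] gave a uniform guarantee for $K$ on-grid targets, based on the restricted isometry property (RIP). Up to a logarithm, it requires order $K^2$ samples per pulse, and at least order $K$ pulses. Their analysis covers grid points that differ in delay or Doppler on every path, so each path determines the scene by itself. Off the grid this cannot hold, because stationary points on one range ellipse are indistinguishable on that path. The paths must then be combined without knowing which echo belongs to which target, and wrong combinations produce ghosts.

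Ghost removal under blocked paths is treated algorithmically in [5]. For monostatic nodes, no three collinear, $2K+1$ nodes exclude ghosts for all scenes [6]. In discrete tomography, $m$ generic linear projections determine any $2^{cm/\log m}$ points in the plane [7]; see [8] for explicit constants and higher dimensions. These tomographic results use independently chosen directions, and every point appears in every projection. In a MIMO radar, $M^2$ paths share $2M$ antennas, the delays are nonlinear, and each target may be seen on its own small set of paths.

We make two contributions, both for noise-free point targets and a generic planar array. Suppose that each target is visible, and alone at its delay, on at least $dM$ paths. Let $K^*$ be the largest number of targets that can always be localized under this condition.

First, we establish the tradeoff between $d$ and $K^*$. In the far field it is a staircase:
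$$K^*=\Theta\big(M^{\lceil d\rceil}\big)\qquad\text{for fixed non-integer } d.$$
Thus every further $M$ paths per target multiply the capacity by a factor of order $M$. The same lower bound holds in the near field, where our upper bound has exponent $2\lceil d\rceil-1$. In both models, $\log K^*=\Theta(d\log(M/d))$ for $1\le d\le M/4$ and large $M$. In particular, if each target is resolved on a fixed fraction, at most $1/4$, of the paths, then $\Theta(\log K)$ generic antennas are necessary and sufficient.

Second, we attain these lower bounds with a polynomial-time algorithm in exact real arithmetic. Without aliasing, it needs two pulses of $2K$ samples. We also prove Lipschitz stability for separated scenes, with a constant that we do not estimate.

As in [7], we record coincident delays in an edge-colored graph. We then differentiate these coincidences with respect to the antenna positions. The resulting relations resemble a two-query locally decodable code [9], with a plane in place of each code vector. We bound such systems through the growth of a space of polynomials. The device of counting basis monomials that avoid a variable is borrowed from [10]. The algorithm iterates the "definite defectives" rule of group testing [11], and estimates location before speed, as in [1].

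Section II recalls two standard facts, and Section III gives the model. Section IV bounds the number of coincident delays. Section V presents the algorithm, Section VI derives the tradeoff, and Section VII concludes.

## II. BACKGROUND

*Fact 1 (Prony's method, see [12]):* A complex measure on the unit circle with at most $K$ atoms is determined by its moments of orders $0,\dots,2K-1$. It can be computed from them by linear algebra and polynomial root finding.

A *derivation* of $\mathbb R$ is an additive map $\partial:\mathbb R\to\mathbb R$ with $\partial(xy)=x\,\partial y+y\,\partial x$. It acts on vectors coordinatewise.

*Fact 2 ([13, Ch. VIII, §5]):* If $y_1,\dots,y_r\in\mathbb R$ are algebraically independent over $\mathbb Q$, there is a derivation of $\mathbb R$ taking any prescribed values at $y_1,\dots,y_r$.

## III. SIGNAL MODEL

Let $\mathcal T$ and $\mathcal R$ be sets of $M\ge2$ transmitters and $M$ receivers, with antenna $m$ located at $\mathbf a_m\in\mathbb R^2$. The array is *generic* if its $4M$ coordinates are algebraically independent over $\mathbb Q$. Antennas drawn independently from any densities form a generic array with probability one.

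With unit propagation speed, the delay on the path $e=(ij)\in\mathcal T\times\mathcal R$ is $\tau_e=r_i+r_j$, where
$$r_m(\mathbf x)=\|\mathbf x-\mathbf a_m\|\ \ \text{(near field)},\qquad r_m(\mathbf x)=-\frac{\langle \mathbf a_m,\mathbf x\rangle}{\|\mathbf a_m\|}\ \ \text{(far field)}.$$
The far-field model is the linearization about the origin, with the constant dropped. In the near field, target locations may be any points other than the antennas. Statements apply to both models unless one is named.

The gradient $\mathbf u_m=\nabla r_m$ is a unit vector, so $\boldsymbol\xi_e\triangleq\nabla\tau_e=\mathbf u_i+\mathbf u_j$ satisfies
$$\langle\boldsymbol\xi_e,\mathbf u_i\rangle=\langle\boldsymbol\xi_e,\mathbf u_j\rangle=\|\boldsymbol\xi_e\|^2/2. \tag{1}$$

A *scene* is a finite set $S$ of locations. Each $\mathbf x\in S$ has a speed $\mathbf v(\mathbf x)\in\mathbb R^2$ and reflectivities $\beta_e(\mathbf x)\in\mathbb C$, which are arbitrary and may vanish. Its Doppler shift is $f_e(\mathbf x)=-\langle\mathbf v(\mathbf x),\boldsymbol\xi_e(\mathbf x)\rangle/\lambda_i$, where $\lambda_i$ is the wavelength.

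As in [1], the transmitters are separated at each receiver, and the Doppler phase is constant within a pulse. Each transmitter sends a $T$-periodic baseband waveform with nonzero Fourier coefficients at the harmonics $0,\dots,L-1$ and no others. We take $L$ uniform samples in each of two periods. A discrete Fourier transform and division by the known coefficients give
$$z_e[l,\nu]=\sum_{\mathbf x\in S}\beta_e(\mathbf x)\exp\!\big(\jmath2\pi\nu Tf_e(\mathbf x)\big)\exp\!\big(-\jmath2\pi l\,\tau_e(\mathbf x)/T\big) \tag{2}$$
for $0\le l<L$ and $\nu\in\{0,1\}$.

There is *no aliasing* if the delays on each path lie in a known interval of length less than $T$, and $|f_e|T<1/2$. In that case, if $L\ge2|S|$, Fact 1 recovers from pulse $0$ the *range profiles*
$$\mu_e=\sum_{\mathbf x\in S}\beta_e(\mathbf x)\,\delta_{\tau_e(\mathbf x)}.$$
Pulse $1$ gives the same measures with the Doppler factors included.

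*Definition 1:* A target $\mathbf x\in S$ is *resolved* on $e$ if $\beta_e(\mathbf x)\neq0$ and no other point of $S$ has the delay $\tau_e(\mathbf x)$ on $e$. The scene has *diversity* $D$ if every target is resolved on at least $D$ paths.

*Definition 2:* The *capacity* $K^*(D)$ is the supremum of the integers $K$ with the following property. Two scenes of diversity $D$, each with at most $K$ targets, have the same locations whenever they have the same range profiles.

*Remark 1:* Some condition of this kind is unavoidable. Fix a stationary target $\mathbf x$, and for each path place another stationary target on the delay curve through $\mathbf x$. The echoes of $\mathbf x$ can be absorbed into the reflectivities of these $M^2$ targets, so no receiver can detect it. Likewise, two stationary points on one delay curve give equal columns in the measurement matrix of that path, which rules out an RIP over all locations.

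## IV. DELAY COLLISIONS

Throughout this section the array is generic, and $S$ is a set of $n\ge1$ points. A point of $S$ *collides* on $e$ if another point of $S$ has the same delay on $e$. Let $\operatorname{col}(S)$ be the number of pairs $(\mathbf x,e)$ such that $\mathbf x$ collides on $e$. We first give three lemmas.

*Lemma 1:* At any point $\mathbf x$ the following hold.

(i) At most 9 paths have $\boldsymbol\xi_e=0$, and at most 9 have a nonzero gradient parallel to a given direction.

(ii) Among $r$ paths that share an antenna, at least $r-2$ have nonzero, pairwise non-parallel gradients.

*Proof:* The far-field gradients are the near-field gradients at the origin, so it suffices to treat the near field. View $\mathbf u_m$ as a complex number $u_m$ of modulus one. Since $(u_i+u_j)^2=|u_i+u_j|^2u_iu_j$, two nonzero gradients are parallel exactly when their products $u_iu_j$ agree.

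(i) Consider the paths with $u_j=-u_i$, or those with $u_iu_j=\gamma$ for a fixed $\gamma$ of modulus one. Suppose that they involve $r$ receivers. Each of these lies on a line whose coefficients are algebraic over $\mathbf x$, $\gamma$ and the transmitter coordinates. It therefore adds at most one to the transcendence degree, while $\mathbf x$ and $\gamma$ add at most three. Hence $4M\le3+4M-r$, so $r\le3$. By symmetry at most three transmitters occur.

(ii) Say the shared antenna is the transmitter $i$. Order the receivers, and discard $j$ if $u_j=-u_i$ or if $u_j=u_{j'}$ for an earlier $j'$. A discarded receiver lies on the line through $\mathbf x$ and an earlier antenna. The same count shows that at most two are discarded. ∎

In the far field, no $\mathbf u_m$ is algebraic over the coordinates of the other antennas. All the $\boldsymbol\xi_e$ are then nonzero and pairwise non-parallel.

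### A. The Collision Graph

For each $e$, cyclically permute every group of at least two points of $S$ with a common delay, and call the resulting map $\sigma_e$. Take two copies of $S$ as vertices. For every $\mathbf x$ that collides on $e$, join its first copy to the second copy of $\sigma_e(\mathbf x)$ by an edge labeled $e$. This multigraph has $2n$ vertices and $\operatorname{col}(S)$ edges. No two edges at a vertex have the same label. We write $\mathbf x_p$ for the point of vertex $p$, and abbreviate $\boldsymbol\xi_e(\mathbf x_p)$ to $\boldsymbol\xi_e(p)$.

Since $\tau_e$ is convex, $\boldsymbol\xi_e$ vanishes exactly where $\tau_e$ is minimal. It therefore vanishes at both ends of an edge or at neither. Delete the edges where it vanishes, of which there are at most $9n$. The result is the *collision graph*.

Given a set $I$ of antennas, an edge is *usable* if exactly one of its two antennas belongs to $I$. That antenna is the *variable* of the edge.

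*Lemma 2:* There are linear maps $V_p:\mathbb R^2\to\mathbb R^I$, depending on $p$ only through $\mathbf x_p$, such that every usable edge $pq$ with label $e$ and variable $m$ satisfies
$$V_p\boldsymbol\xi_e(p)-V_q\boldsymbol\xi_e(q)=\kappa\,\mathbf 1_m,\qquad\kappa\ne0. \tag{3}$$
Here $\mathbf 1_m$ is the $m$-th coordinate vector, and $\kappa$ depends on the edge.

*Proof:* Let $\mathbf g\in\mathbb R^2$. By Fact 2, each $m\in I$ has a derivation $\partial_m$ with $\partial_m\mathbf a_m=\mathbf g$ that vanishes on the coordinates of all other antennas. Define $(V_p\boldsymbol\xi)_m=\langle\boldsymbol\xi,\partial_m\mathbf x_p\rangle$.

Differentiating the polynomial identities that define $r_{m'}$ and $\mathbf u_{m'}$ gives $\partial_m(r_{m'}(\mathbf x))=\langle\mathbf u_{m'}(\mathbf x),\partial_m\mathbf x\rangle$ for $m'\ne m$. For $m'=m$ there is one more term. It equals $-\langle\mathbf u_m(\mathbf x),\mathbf g\rangle$ in the near field, and $-\langle\mathbf u_m^\perp,\mathbf x\rangle\langle\mathbf u_m^\perp,\mathbf g\rangle/\|\mathbf a_m\|$ in the far field.

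Applying all these derivations to $\tau_e(\mathbf x_p)=\tau_e(\mathbf x_q)$ gives (3) with $\kappa=\langle\mathbf h,\mathbf g\rangle$. In the two models, respectively,
$$\mathbf h=\mathbf u_m(\mathbf x_p)-\mathbf u_m(\mathbf x_q),\qquad \mathbf h=\langle\mathbf u_m^\perp,\mathbf x_p-\mathbf x_q\rangle\,\mathbf u_m^\perp/\|\mathbf a_m\|.$$
If $\mathbf h=0$, one of the two points is reached from the other by moving in the direction $\mathbf u_m$. By (1) and convexity, this strictly increases $\tau_e$, a contradiction. It remains to choose $\mathbf g$ orthogonal to none of the finitely many vectors $\mathbf h$. ∎

### B. A Growth Inequality

Fix a set $\mathcal E$ of usable edges and an integer $\ell\ge1$. A *bundle* at $p$ is the set of edges of $\mathcal E$ at $p$ with a given variable. It is *full* if it contains $\ell$ edges whose gradients at $p$ are pairwise non-parallel. By Lemma 1, any bundle with $\ell+2$ edges is full.

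*Lemma 3:* Let $U\neq\emptyset$ be a vertex set containing all endpoints of $\mathcal E$. Let $B\subseteq U$, $s\ge\ell$ and $t>0$. Suppose that

(i) every $q\in B$ has at least $t$ full bundles, or at least $(t+9)\ell$ nonempty bundles;

(ii) every $p\in U\setminus B$ has at least $s$ full bundles, and all its edges in $\mathcal E$ lead to $B$.

Put $\theta=1-(\ell-1)/s$, or $\theta=1$ if $B=U$. If $\theta t\ge\ell$, then
$$(\ell+1)\,n\ \ge\ \binom{\theta t}{\ell}\ \ge\ \Big(\frac{\theta t}{\ell}\Big)^{\ell}. \tag{4}$$

*Proof:* Let $H_l$ be the space of tuples $(F\circ V_p)_{p\in U}$, where $F$ is a homogeneous polynomial of degree $l$ in variables $X_m$, $m\in I$. Each component is a binary form of degree $l$. Thus $h_l\triangleq\dim H_l$ satisfies $h_0=1$ and $h_l\le(l+1)n$.

Choose monomials whose images form a basis of $H_l$, and let $c_{l,m}$ of them involve $X_m$. Let $H_l^m$ be the image of the polynomials that do not involve $X_m$. Then
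$$\operatorname{codim}H_l^m\le c_{l,m},\qquad\sum_mc_{l,m}\le l\,h_l. \tag{5}$$
By (3), every $\phi\in H_l^m$ satisfies
$$\phi_p(\boldsymbol\xi_e(p))=\phi_q(\boldsymbol\xi_e(q)) \tag{6}$$
on each edge with variable $m$. Now fix $1\le l\le\ell$.

*Step 1: restriction to $B$.* We claim that $\dim H_{l-1}|_B\ge\theta h_{l-1}$, which is clear if $B=U$. Let $Z$ be the kernel of the restriction. Let $A_m$ be the set of vertices of $U\setminus B$ whose bundle with variable $m$ is full.

If $\phi\in Z\cap H_{l-1}^m$ and $p\in A_m$, then by (6) the form $\phi_p$ vanishes in $\ell$ directions, so it is zero. Hence $\dim Z|_{A_m}\le c_{l-1,m}$.

Choose $\dim Z$ coefficients of the component forms that are linearly independent as functionals on $Z$. Each belongs to a vertex of $U\setminus B$, and that vertex lies in at least $s$ of the sets $A_m$. Therefore
$$s\dim Z\le\sum_m\dim Z|_{A_m}\le(l-1)h_{l-1},$$
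which proves the claim.

*Step 2: evaluation on bundles.* Let $W_m$ map $\phi\in H_{l-1}$ to the list of values $\phi_q(\boldsymbol\xi_e(q))$, over all $q\in B$ and all edges of $\mathcal E$ at $q$ with variable $m$. We claim that
$$\sum_m\operatorname{rank}W_m\ge\theta t\,h_{l-1}. \tag{7}$$
Order $B$. Let $Y_q$ be the space of components $\phi_q$ of those $\phi\in H_{l-1}$ that vanish at all earlier vertices. Then $\sum_q\dim Y_q=\dim H_{l-1}|_B$. Let $\rho_{q,m}$ be the rank of evaluating $Y_q$ on the bundle at $q$ with variable $m$. Block triangularity gives $\operatorname{rank}W_m\ge\sum_q\rho_{q,m}$. By Step 1, it suffices to show that $\sum_m\rho_{q,m}\ge t\dim Y_q$.

A full bundle has $\rho_{q,m}=\dim Y_q$, which settles the first case of (i). In the second case, a nonzero form in $Y_q$ vanishes in fewer than $\ell$ directions, hence on fewer than $9\ell$ edges. So if $Y_q\ne0$, at least $t\ell$ bundles have $\rho_{q,m}\ge1$. Since $\dim Y_q\le\ell$, (7) follows.

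*Step 3: growth.* Let $\Delta_m$ map $\phi\in H_l$ to the list of differences $\phi_p(\boldsymbol\xi_e(p))-\phi_q(\boldsymbol\xi_e(q))$, indexed as for $W_m$. It vanishes on $H_l^m$, so its rank is at most $c_{l,m}$.

If $G$ has degree $l-1$ and does not involve $X_m$, then by (3) the entries of $\Delta_m(X_mG)$ are $\kappa\,G(V_q\boldsymbol\xi_e(q))$. All factors $\kappa$ are nonzero, so
$$c_{l,m}\ge\dim W_m(H_{l-1}^m)\ge\operatorname{rank}W_m-c_{l-1,m}.$$
Summing over $m$ and using (5) and (7) gives $l\,h_l\ge(\theta t-l+1)h_{l-1}$. Iteration proves (4). ∎

### C. Bounds on the Number of Collisions

*Theorem 1:* For a generic array and any set $S$ of $n\ge1$ points, the following hold.

(a) For every integer $k\ge1$ and every $\delta>0$, there are $c,M_0>0$, depending only on $k$ and $\delta$, such that for $M\ge M_0$,
$$n\le cM^k\quad\Longrightarrow\quad\operatorname{col}(S)\le(k-1+\delta)Mn.$$

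(b) If $d\ge48$ and $\operatorname{col}(S)\ge dMn$, then $n\ge(2M/d)^{d/72}$.

(c) If every point collides on every path, then $n\ge\binom M\ell/(\ell+1)$ for $1\le\ell\le M-2$.

*Proof:* See Appendix A. ∎

## V. RECOVERY BY PEELING

Call $(e,\tau)$ an *echo* if $\mu_e(\{\tau\})\ne0$. A point $\mathbf x$ *covers* this echo if $\tau_e(\mathbf x)=\tau$.

---

**Algorithm 1** Location and Speed Recovery

**Input** The samples (2) and the diversity $D$.

**Initialization** Compute the echoes by Fact 1. Let $U$ be the set of points that cover at least $D$ echoes, and let $\hat S=\emptyset$.

**Iteration** While $U\ne\emptyset$:

1. Call an echo *open* if no point of $\hat S$ covers it. Remove from $U$ every point that covers fewer than $D$ open echoes.
2. If some open echo is covered by exactly one point of $U$, move that point to $\hat S$.

**Speeds** For each $\mathbf x\in\hat S$, choose two paths on which it is resolved and whose gradients at $\mathbf x$ are linearly independent. On each, obtain $f_e(\mathbf x)$ from the ratio of its amplitudes in the two pulses. Solve for $\mathbf v(\mathbf x)$.

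---

*Proposition 1:* Let the array be generic, and let $D>18$ and $0\le D_0<D$. Let $n_0$ be an integer such that every set $S'$ of at most $n_0$ points has $\operatorname{col}(S')\le D_0|S'|$. If
$$K<(1-D_0/D)\,n_0,$$
then $K\le K^*(D)$. Moreover, with $L=2K$ and no aliasing, Algorithm 1 recovers the locations and speeds of every scene of diversity $D$ with at most $K$ targets. It uses a number of exact real operations polynomial in $K$ and $M$, counting root finding and complex arguments as operations.

*Proof:* Let $S$ be the true location set. The initial $U$ contains $S$. Delay curves of different paths meet in at most four points, so $U$ is found by testing $O(M^4K^2)$ intersections.

Let $F\subseteq U\setminus S$ with $|S|+|F|\le n_0$. Every echo is covered by a true target, so every point of $F$ collides on at least $D$ paths in $S\cup F$. Thus $D|F|\le D_0(|S|+|F|)$, and
$$|S|+|F|\le KD/(D-D_0)<n_0.$$
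No such $F$ can have $|S|+|F|=n_0$. Hence $|U|<n_0$.

The inclusions $\hat S\subseteq S\subseteq\hat S\cup U$ persist. Indeed, a true target outside $\hat S$ covers $D$ open echoes, on the paths where it is resolved, so Step 1 keeps it. Every open echo is covered by a true target in $U$, so Step 2 accepts only true targets.

If $U$ is nonempty after Step 1, then $\operatorname{col}(U)<D|U|$. Some point of $U$ therefore collides in $U$ on fewer than $D$ paths. It covers open echoes on at least $D$ paths, so it covers one of them alone, and Step 2 makes progress. The iteration ends with $\hat S=S$. It used only the range profiles, so $K\le K^*(D)$.

Finally, by Lemma 1(i), more than 18 paths include two with independent gradients. This gives the speeds. ∎

## VI. THE DIVERSITY–CAPACITY TRADEOFF

### A. Indistinguishable Scenes

*Proposition 2:* Let $1\le k\le M$. In each case below there are two disjoint, nonempty, stationary scenes with identical range profiles.

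(a) For a generic array in the far field, the scenes have diversity $kM-k^2/2$ and at most $\binom{2M}k$ targets each.

(b) For any array in the near field, the scenes have diversity $k(M-k+1)$ and at most $\binom Mk\binom M{k-1}$ targets each.

*Proof:* (a) Fix $\gamma>0$. For every $k$-element set $Q$ of antennas, put $\mathbf x_Q=\gamma\sum_{m\in Q}\mathbf u_m$.

Suppose that $Q\ne Q'$ and $\tau_{ij}(\mathbf x_Q)=\tau_{ij}(\mathbf x_{Q'})$. If the symmetric difference $Q\triangle Q'$ contained some $m\notin\{i,j\}$, this equation would make $\mathbf u_m$ algebraic over the other antennas. Hence $Q\triangle Q'=\{i,j\}$. Conversely, such pairs do have equal delays, since $\langle\mathbf u_i+\mathbf u_j,\mathbf u_i-\mathbf u_j\rangle=0$. In particular, the points $\mathbf x_Q$ are distinct.

Split them into two scenes by the parity of $|Q\cap\mathcal T|$. Let $\beta_{ij}(\mathbf x_Q)=1$ if $Q$ contains exactly one of $i,j$, and $0$ otherwise. Exchanging $i$ and $j$ matches the visible targets of the two scenes, so the profiles agree. No two targets of the same scene collide. If $Q$ contains $k_1$ transmitters and $k_2$ receivers, then $\mathbf x_Q$ is resolved on
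$$k_1(M-k_2)+k_2(M-k_1)\ge kM-k^2/2$$
paths.

(b) For $Q\subseteq\mathcal T$ and $Q'\subseteq\mathcal R$, put $\mathbf y(Q,Q')=\mathbf x_0+\sum_Q\mathbf a_i-\sum_{Q'}\mathbf a_j$. The scenes are
$$S=\{\mathbf y(Q,Q'):|Q|=k,\ |Q'|=k-1\},\qquad S'=\{-\mathbf y(Q,Q'):|Q|=k-1,\ |Q'|=k\}.$$
The half-turn $\mathbf x\mapsto\mathbf a_i+\mathbf a_j-\mathbf x$ preserves $\tau_{ij}$. For $i\in Q$ and $j\notin Q'$, it exchanges $\mathbf y(Q,Q')$ with $-\mathbf y(Q\setminus\{i\},Q'\cup\{j\})$.

On the path $(ij)$, give a target reflectivity $1$ if its image lies in the other scene, and $0$ otherwise. The profiles agree, and each target is visible on at least $k(M-k+1)$ paths.

For $\mathbf b\ne\mathbf b'$, the function $\tau_e(\mathbf x+\mathbf b)-\tau_e(\mathbf x+\mathbf b')$ is real analytic off a finite set. It is not identically zero, since $\tau_e$ tends to infinity and so is not periodic. For almost every $\mathbf x_0$, therefore, neither scene has a collision. Excluding finitely many more $\mathbf x_0$ makes the scenes disjoint from each other and from the antennas. ∎

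These scenes give identical received signals for all waveforms and any number of pulses. The scenes in (a) can be arbitrarily small. Those in (b) can be placed within $k$ array diameters of the antennas.

### B. The Main Result

*Theorem 2:* Let the array be generic.

(a) Fix a non-integer $d>0$, and put $k=\lceil d\rceil$. There are $c,M_0>0$, depending only on $d$, such that for $M\ge M_0$,
$$cM^k\le K^*(dM)<\binom{2M}k\quad\text{(far field)},$$
$$cM^k\le K^*(dM)<M^{2k-1}\quad\text{(near field)}.$$

(b) There are absolute constants $c,M_0>0$ such that, in both models, for $M\ge M_0$ and $1\le d\le M/4$,
$$(M/d)^{cd}\le K^*(dM)<(3M/d)^{6d}.$$

For every $K$ up to these lower bounds, and without aliasing, Algorithm 1 recovers all scenes of diversity $dM$ with at most $K$ targets from two pulses of $2K$ samples per path.

*Proof:* (a) Choose $\delta>0$ with $k-1+\delta<d$. Theorem 1(a) and Proposition 1, with $D_0=(k-1+\delta)M$, give the lower bounds. For large $M$, both diversities in Proposition 2 exceed $dM$, which gives the upper bounds.

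(b) Let $d\ge96$. By Theorem 1(b), applied with $d/2$, every set $S'$ of fewer than $(4M/d)^{d/144}$ points has $\operatorname{col}(S')\le dM|S'|/2$. Proposition 1 then applies to all
$$K<\tfrac13(4M/d)^{d/144}.$$
The right side increases with $d$ in our range and tends to infinity with $M$, so the lower bound follows for a suitable $c$. For $1\le d<96$, a scene of diversity $dM$ also has diversity $M/2$, and (a) applies. Step 1 of the algorithm may use either threshold: the proof of Proposition 1 holds for $D=dM$ with $D_0=M/4$.

For the upper bound, take $k=\lceil2d\rceil$ in Proposition 2. Both diversities are at least $kM/2\ge dM$. The scene sizes are at most $\binom{2M}k$ and $\binom{2M}{2k-1}$. Both $k$ and $2k-1$ lie in $[2d,6d]$, and $\binom{2M}r\le(6M/r)^r$. ∎

*Remark 2:* We have not optimized the constants in Theorem 2. At full diversity the method also gives useful numbers for moderate arrays. Suppose that two scenes of diversity $M^2$ have equal profiles. Then every point in the symmetric difference of their location sets collides, within that difference, on every path. By Theorem 1(c), the locations agree whenever $2K<\binom M\ell/(\ell+1)$ for some $1\le\ell\le M-2$. With $M=20$ and $\ell=9$, this gives $K^*(400)\ge8397$.

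*Remark 3:* The far-field exponent also limits stable recovery in the near field. Place the scenes of Proposition 2(a) in the near-field model and let $\gamma\to0$. Their locations differ by order $\gamma$, while their echoes have equal amplitudes and delays that differ by $O(\gamma^2)$. So at $\binom{2M}k$ targets, no estimator has a location error bounded by a fixed multiple of the delay error over all scenes of diversity $kM-k^2/2$.

### C. Stability for Separated Scenes

*Proposition 3:* Let the array be generic, $D>18$, $K\le K^*(D)$ and $L=2K$. Fix $\Delta>0$ and a compact set of location–speed pairs on which there is no aliasing. Consider scenes in this set with at most $K$ targets and all $|\beta_e|\le1/\Delta$. Suppose that each target has at least $D$ *designated* paths, on which $|\beta_e|\ge\Delta$ and its delay is at least $\Delta$ from that of every other target.

Then there are $C,\epsilon_0>0$ with the following property. If the samples of two such scenes differ by $\epsilon\le\epsilon_0$ in norm, their targets can be matched one to one with location and speed errors at most $C\epsilon$.

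*Proof:* Otherwise there is a sequence of pairs with $\epsilon\to0$ that violates the conclusion for constants $C\to\infty$. Pass to a subsequence on which the numbers of targets and the designated paths are fixed, and both scenes converge. The limits have diversity $D$ and equal samples, so they have the same locations and speeds. Match the targets accordingly.

Fix a target of the first scene and one of its designated paths. Let $\zeta=\exp(-\jmath2\pi\tau_e/T)$, $\omega=\exp(\jmath2\pi Tf_e)$ and $\beta$ be its parameters, with primes for its match. Let $\Pi$ be the monic polynomial whose roots are the nodes $\zeta$ of all other targets of both scenes. Its degree is at most $2K-2$, its coefficients are bounded, and $|\beta\Pi(\zeta)|$ is eventually bounded away from zero.

Linear combinations of the samples show that
$$\beta\Pi(\zeta)-\beta'\Pi(\zeta'),\qquad\beta\zeta\Pi(\zeta)-\beta'\zeta'\Pi(\zeta'),\qquad\beta\omega\Pi(\zeta)-\beta'\omega'\Pi(\zeta')$$
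are all $O(\epsilon)$. Hence $\zeta-\zeta'$ and $\omega-\omega'$ are $O(\epsilon)$.

Two designated paths have independent gradients at the limit. Their delays and Doppler shifts are smooth local coordinates for location and speed. The errors are therefore $O(\epsilon)$, a contradiction. ∎

The constants $C$ and $\epsilon_0$ depend on the array and on the class of scenes, and the proof does not bound them.

## VII. CONCLUSIONS

We have related the spatial diversity of a generic planar MIMO radar to the number of off-grid targets that it can always recover from noise-free data. In the far field, $dM$ resolved paths per target support $\Theta(M^{\lceil d\rceil})$ targets for fixed non-integer $d$. In both models, the logarithm of the capacity has order $d\log(M/d)$ for $1\le d\le M/4$. A peeling algorithm attains the lower bounds from two pulses and a number of samples per path linear in $K$.

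We have not determined the near-field exponent between $\lceil d\rceil$ and $2\lceil d\rceil-1$, the exponent at integer $d$, or matching bounds for $d>M/4$. Explicit noise constants also remain open.

## APPENDIX A
## PROOF OF THEOREM 1

We work in the collision graph, and prove the parts in reverse order.

### A. Part (c)

Take $I=\mathcal T$, and let $U=B$ be the whole vertex set. By Lemma 1(ii), every vertex has $M$ full bundles. Lemma 3 with $t=M$ gives the claim. ∎

### B. Part (b)

The hypothesis forces $d\le M$. Let the graph have $\bar Dn$ edges, so that $\bar D\ge dM-9\ge(d-1)M$. Call the vertices of the first copy *tails* and those of the second copy *heads*. Let $D_q$ be the degree of a tail $q$, and let $\deg_q(m)$ count its edges that involve antenna $m$.

An edge at $q$ with label $(ij)$ satisfies $\deg_q(i)\le\deg_q(j)$ or the reverse inequality. By the symmetry between transmitters and receivers, we may assume that at least half of all edges satisfy the first. Keep only these edges, and take $I=\mathcal T$.

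If a bundle at $q$ now has $r$ edges, each of its $r$ receivers had degree at least $r$ at $q$. Hence $r\le\sqrt{D_q}$.

Put $\ell=\lfloor d/24\rfloor$, $s=2\ell$ and $t=\sqrt{\bar D}/4$. Repeat the following deletions as long as possible.

1. Delete any nonempty bundle, at a head or a tail, with at most $\ell+1$ edges. This removes at most $2(\ell+1)Mn$ edges in total.
2. Delete all edges at a head with fewer than $s$ nonempty bundles. This removes at most $2\ell Mn$ edges.
3. Delete all edges at a tail with fewer than $t$ nonempty bundles. This removes at most $t\sum_q\sqrt{D_q}\le\bar Dn/4$ edges.

Since $(4\ell+2)M<\bar D/4$, some edges survive. Apply Lemma 3 to them, with $U$ their endpoints and $B$ their tails. We have $\theta\ge1/2$ and
$$\theta t/\ell\ge3\sqrt{(d-1)M}/d\ge\sqrt{8M/d}.$$
Thus $(\ell+1)n\ge(8M/d)^{\ell/2}$. The inequalities $\ell+1\le2^\ell$ and $\ell\ge d/36$ finish the proof. ∎

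### C. Part (a)

Suppose that each vertex $p$ is given a set $X(p)$ of antennas. An edge is *split* by these sets if its transmitter belongs to the set of one endpoint and its receiver to the set of the other. For each split edge, fix such an assignment, and call each endpoint the *owner* of the corresponding antenna. If the edge is usable, its *head* is the owner of its variable, and its *tail* is the other endpoint.

*Lemma 4:* Suppose that each $X(p)$ contains at most $b$ transmitters and at most $b$ receivers. Let $\mathcal E$ be a set of usable split edges, and let $s\ge1$ be an integer. There are sets $X'(p)\subseteq I$ of size at most $s-1$ such that all but $C_s\,b\,n^{1+1/s}$ edges of $\mathcal E$ have their variable in the set $X'$ of their head. Here $C_s$ depends only on $s$.

*Proof:* A vertex is the head of edges with at most $2b$ different variables. It is the tail of at most $b$ edges with any given variable. Put $t=s^2((s+1)n)^{1/s}+1$, and repeat the following deletions as long as possible.

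1. Delete the edges with a given head and variable, if there are at most $s+1$ of them.
2. Delete all edges with a given tail, if they have fewer than $(t+9)s$ variables.
3. Delete all edges with a given head $p$, if they have fewer than $s$ variables. Record these variables as $X'(p)$.

Sets $X'(p)$ that are never recorded are empty.

If any edges survived, Lemma 3 would apply to them with $B$ the set of tails, $\ell=s$ and $\theta=1/s$. It would give $(s+1)n\ge(t/s^2)^s$, contrary to the choice of $t$. So every edge is deleted. The first two rules remove at most $2nb\,[2(s+1)+(t+9)s]$ edges, which is at most $C_s\,b\,n^{1+1/s}$. ∎

Now let $n\le cM^k$ with $c\le1$. All asymptotic estimates below are for $M\to\infty$, uniformly in the array and in $S$.

*Step 1: splitting by sets of size $O(\log^2M)$.* Put $\ell=\lfloor k\log_2M\rfloor+1$ and $b=(4\ell+9)\ell$. Suppose that, in some nonempty induced subgraph, the edges at every vertex involve at least $b$ transmitters. Lemma 3, with $I=\mathcal T$, $B=U$ and $t=4\ell$, would give $(\ell+1)n\ge4^\ell$. Then $n\ge2^\ell>M^k$, which is false.

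We can therefore delete the vertices one at a time, each time choosing a vertex whose remaining edges involve fewer than $b$ transmitters. Record these transmitters in $X_1(p)$. Repeat the procedure on the original graph for the receivers, and add them to $X_1(p)$.

Both antennas of every edge $pq$ now belong to $X_1(p)\cup X_1(q)$. An edge that is not split has both antennas in the set of one endpoint. There are at most $2nb^2=o(Mn)$ such edges.

*Step 2: splitting by sets of bounded size.* Apply Lemma 4 to the split edges with $s=k+1$, once for $I=\mathcal T$ and once for $I=\mathcal R$. The number of exceptional edges is
$$O\big(b\,n\,M^{k/(k+1)}\big)=o(Mn).$$
Let $X_2(p)$ be the union of the two resulting sets. It contains at most $k$ transmitters and at most $k$ receivers. The number $E$ of edges split by the sets $X_2$ satisfies $E\ge\operatorname{col}(S)-o(Mn)$.

*Step 3: the exact coefficient.* Fix a small $\epsilon\in(0,1/2)$, and put $\eta=\lfloor\epsilon M\rfloor/M$. Form $I$ by omitting $\eta M$ uniformly random transmitters and, independently, $\eta M$ uniformly random receivers. Each edge is usable with probability $2\eta(1-\eta)$. Fix $I$ for which at least $2\eta(1-\eta)E$ of the edges split by $X_2$ are usable.

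Apply Lemma 4 to these edges with $s=b=k$. At most $kC_kc^{1/k}Mn$ of them are exceptional. Each of the $2n$ vertices is the head of at most $(k-1)\eta M$ of the others, because there are at most $k-1$ choices for the variable and $\eta M$ for the omitted antenna. Therefore
$$2\eta(1-\eta)E\le2(k-1)\eta Mn+kC_kc^{1/k}Mn,$$
and
$$\frac{\operatorname{col}(S)}{Mn}\le\frac{k-1}{1-\eta}+\frac{kC_kc^{1/k}}{2\eta(1-\eta)}+o(1).$$
Choosing first $\epsilon$ and then $c$ small enough, and finally $M_0$ large enough, makes the right side at most $k-1+\delta$. ∎
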